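# Inference using noisy degrees: A short proof of consistency and asymptotic normality in the private β-model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karwa and Slavković estimate the parameters of the β-model by adding discrete Laplace noise to the degrees, projecting onto the graphical sequences and solving the likelihood equations. Their main result is that this private estimator is uniformly consistent and asymptotically normal, at the nonprivate rate. We give a short proof in three steps. First, an approximate solution of the likelihood equations always lies close to an exact one. Second, whenever the equations can be solved for the noisy degrees, the projection changes at most one degree, and only by one. Third, an explicit linear function of the degrees is an approximate solution. Existence, consistency and normality then follow from one finite sample inequality, under a weaker condition on the privacy parameter. The proof uses no iteration scheme, matrix inverse or nonprivate limit theorem for the estimator.

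## 1. Introduction and motivation

The β-model is the exponential family of random graphs whose sufficient statistic is the degree sequence $d$. It has one parameter per node, so classical likelihood asymptotics do not apply to it. When the degrees are confidential, the analyst faces the further problem of seeing only a perturbed sequence $z$. Karwa and Slavković (2016), henceforth KS, replace $z$ by a nearest graphical sequence $\hat d$ and compute the maximum likelihood estimate (MLE) from $\hat d$. Their main result, Theorems 3 and 4 of that paper, states that this estimate is consistent and asymptotically normal. The original proofs appear in a separate supplement, which we have not consulted.

The established route to such results has several stages. Without noise, existence of the MLE is obtained from Erdős–Gallai type conditions, and consistency from the contraction of a fixed point map [Chatterjee, Diaconis and Sly (2011); see also Rinaldo, Petrović and Fienberg (2013)]. Normality is then deduced from consistency and an entrywise approximation of the inverse Fisher information [Yan and Xu (2013), following Simons and Yao (1999)]. Later work on noisy degrees combines such approximations with a convergence analysis of Newton's method [Fan, Zhang and Yan (2020), Yan (2021)]. Uniform error bounds have also been derived from a sharp inequality for inverses of diagonally dominant matrices [Hillar, Lin and Wibisono (2012), Hillar and Wibisono (2013)] and from leave-one-out estimates [Nandy and Bhattacharya (2024)]. For the KS estimator, one must in addition control an $L_1$ projection in every coordinate.

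We instead write down the expected first-order expansion of the estimator and check that it nearly solves the likelihood equations. Our contributions are these:

1. In Lemma 1, we turn a small residual in the likelihood equations into existence, uniqueness and a uniform error bound. The proof uses one first-order inequality twice: summed over the nodes, and at the worst node.

2. We reduce the optimality of the KS de-noising algorithm (Theorem 2) to the ordinary Havel–Hakimi theorem by attaching leaves. In Lemma 2, we deduce that de-noising only corrects parity whenever the likelihood equations for $z$ are solvable.

3. In Proposition 1, we obtain a uniform expansion of the estimator with explicit constants. Theorems 3 and 4 follow at once. The privacy parameter may be as small as $n^{-1/2}$, up to logarithmic factors, whereas KS require it to be at least of order $(\log n)^{-1/2}$.

Beyond calculus, we use the Havel–Hakimi and Erdős–Gallai theorems, Hoeffding's inequality and the Lindeberg central limit theorem. No result of KS is assumed. Our theorems carry the same numbers as theirs. Their existence criterion, Theorem 1, is not needed for the main result, but we include a brief direct proof.

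Section 2 treats the likelihood equations, and Section 3 recalls the privacy mechanism. Section 4 defines the estimator and states the main results. Section 5 concludes, and Section 6 contains all the proofs.

## 2. Inference with degree sequences

Graphs are simple and undirected, with nodes $1,\dots,n$ and $n\ge3$. A sequence is *graphical* if it is the degree sequence of a graph. We write $x^+=\max(x,0)$, coordinatewise for vectors. Two classical facts will be used.

*Havel–Hakimi* [Havel (1955), Hakimi (1962)]. Let $\rho_i>0$ be a largest entry of a graphical sequence $\rho$. Subtract one from the $\rho_i$ largest other entries, breaking ties in any way, and replace $\rho_i$ by zero. The result is graphical. Repeating this step, each time joining $i$ to the nodes whose entries were lowered, builds a graph with degrees $\rho$.

*Erdős–Gallai* [Erdős and Gallai (1960)]. A sequence $x$ of nonnegative integers is graphical if and only if its sum is even and, for every nonempty set $S$ of nodes,

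$$
\sum_{i\in S}x_i\le |S|(|S|-1)+\sum_{j\notin S}\min(|S|,x_j). \tag{2.1}
$$

### 2.1. The β-model

Let $\sigma(x)=1/(1+\exp(-x))$. In the β-model, the edges are independent, and $ij$ is present with probability $p_{ij}=\sigma(\beta_i+\beta_j)$. Define

$$
F_i(b)=\sum_{j\ne i}\sigma(b_i+b_j),\qquad
\Phi_y(b)=\sum_{i<j}\log\bigl(1+\exp(b_i+b_j)\bigr)-\sum_i y_ib_i .
$$

Then $\mathbb E d=F(\beta)$, the negative log-likelihood is $\Phi_d$, and $\nabla\Phi_y=F-y$. Since $n\ge 3$, the sums $b_i+b_j$ determine $b$, so $\Phi_y$ is strictly convex. Hence the *likelihood equations* $F(b)=y$ have at most one solution. We call it $\hat\beta(y)$ when it exists.

Throughout, $L$ is a bound on $\|\beta\|_\infty$, and

$$
m=\sigma'(2L+4),\qquad v_{ij}=\sigma'(\beta_i+\beta_j)\quad(i\neq j),\qquad v_{ii}=\sum_{j\ne i}v_{ij}=\operatorname{Var}d_i .
$$

We have $\sigma'\ge m$ on $[-2L-4,\,2L+4]$. In particular, $m\le v_{ij}\le1/4$ for $i\ne j$, and $m(n-1)\le v_{ii}\le n/4$.

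### 2.2. Existence and stability of the MLE

The next lemma is deterministic. We will apply it at a random point $\gamma$, chosen to be much closer to the estimator than $\beta$ is.

**Lemma 1 (Stability).** *Let $\gamma,y\in\mathbb R^n$ satisfy $\|\gamma\|_\infty\le L+1$ and $\|y-F(\gamma)\|_\infty\le\delta<mn/4$. Then $\hat\beta(y)$ exists, and*

$$
\|\hat\beta(y)-\gamma\|_\infty\le\frac{4\delta}{mn}.
$$

**Remarks.**

1. The linear counterpart of Lemma 1, with a sharp constant, is the matrix inequality of Hillar, Lin and Wibisono (2012). Hillar and Wibisono (2013) apply it to an averaged Hessian once the MLE is known to exist. We use the same linearization. Giving up the sharp constant reduces the bound to a few lines, which also prove existence.

2. Localizing a convex minimization problem is a standard device [e.g., Hjort and Pollard (1993)]. Vojnović and Wang (2026) use curvature on a box to bound the mean squared error in the β-model. Han, Luo and Xu (2026) localize the Bradley–Terry MLE with a strongly concave surrogate likelihood.

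For an observed graph there is also an exact criterion. It rests on the inequalities describing the polytope of degree sequences [Peled and Srinivasan (1989)].

**Theorem 1 (Existence of the MLE).** *Let $d$ be graphical, with nonincreasing rearrangement $\bar d$. Then $\hat\beta(d)$ exists if and only if*

$$
\sum_{i=1}^k\bar d_i-\sum_{i=n-l+1}^n\bar d_i<k(n-1-l)\qquad\text{for all } k,l\ge0 \text{ with } 1\le k+l\le n. \tag{2.2}
$$

*The sequence $\bar d$ is never strictly decreasing, and the exponential family with sufficient statistic $\bar d$ never has an MLE.*

The cases $k+l=1$ of (2.2) are the conditions $0<d_i<n-1$.

## 3. Edge differential privacy

A randomized release is *ε-edge differentially private* if changing one edge multiplies the probability of any set of outputs by at most $\exp(\varepsilon)$ [Dwork et al. (2006), Nissim, Raskhodnikova and Smith (2007)]. KS release $z=d+e$, where the $e_i$ are independent of each other and of the graph, and

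$$
\mathbb P(e_i=k)=\frac{1-\alpha}{1+\alpha}\,\alpha^{|k|},\qquad k\in\mathbb Z,\quad \alpha=\exp(-\varepsilon/2).
$$

One edge changes $d$ by 2 in $L_1$ norm, so $z$ and every function of $z$ are ε-edge differentially private. Summing the geometric series gives

$$
\mathbb P(|e_i|>x)\le2\exp(-\varepsilon x/2),\qquad x\ge0. \tag{3.1}
$$

## 4. Estimating β from a noisy degree sequence

### 4.1. De-noising the degree sequence

Given $z$, the likelihood of a graphical sequence $h$ is proportional to $\alpha^{\|h-z\|_1}$. An MLE of the degree sequence is therefore a graphical sequence nearest to $z$ in $L_1$. KS compute one by the following procedure, their Algorithm 2.

**Algorithm 1.** *Input:* $z\in\mathbb Z^n$. *Output:* a graph, whose degree sequence is denoted by $\hat d$.

1. Start with no edges and with residuals $\rho=z^+$.
2. Put $S=\{i:\rho_i>0\}$, and stop if $S$ is empty.
3. Take the first node $i$ of largest residual. Join it to the $\min(\rho_i,|S|-1)$ nodes of largest residual in $S\setminus\{i\}$, breaking ties in any way.
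4. Lower the residuals of those nodes by one, set $\rho_i=0$ and return to step 2.

**Theorem 2 (Optimal de-noising).** *For every $z\in\mathbb Z^n$, the output $\hat d$ minimizes $\|h-z\|_1$ over graphical sequences $h$.*

Comparing $\hat d$ with the true degrees gives only $\|\hat d-z\|_1\le\|e\|_1$, which is too weak to control single coordinates. The next lemma gives a much better bound.

**Lemma 2 (Only parity is corrected).** *If $z\in\mathbb Z^n$ and $\hat\beta(z)$ exists, then $\|\hat d-z\|_1\le1$.*

### 4.2. Asymptotic properties of the private estimate

The private estimator is $\hat\beta(\hat d)$. For statements about limits in distribution, assign it any value when the likelihood equations have no solution. The following two theorems form the main result.

**Theorem 3 (Consistency).** *There is a constant $C(L)$ such that, whenever $\varepsilon\ge\sqrt{(\log n)/n}$, the following holds with probability at least $1-C(L)n^{-2}$. The equations $F(b)=\hat d$ have a unique solution, and*

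$$
\max_i|\hat\beta_i(\hat d)-\beta_i|\le C(L)\sqrt{\frac{\log n}{n}} .
$$

**Theorem 4 (Asymptotic normality).** *Fix $L$ and $r\ge1$, and let $n\to\infty$ with $\varepsilon_n\sqrt n/\log n\to\infty$. Then*

$$
\Bigl(\sqrt{v_{ii}}\,\bigl(\hat\beta_i(\hat d)-\beta_i\bigr)\Bigr)_{i=1}^r\ \xrightarrow{d}\ N(0,I_r).
$$

Both follow from one expansion. Its leading term, familiar from Yan and Xu (2013), is

$$
g_i=\frac{d_i-\mathbb Ed_i}{v_{ii}} .
$$

**Proposition 1 (Uniform expansion).** *Suppose that*

$$
\eta:=\Bigl(\frac{40}{m^3}+\frac{24}{m\varepsilon}\Bigr)\frac{\log n}{n}<1 .
$$

*With probability at least $1-4n^{-2}$, the estimate $\hat\beta(\hat d)$ exists,*

$$
\|g\|_\infty\le\frac2m\sqrt{\frac{\log n}{n}}\qquad\text{and}\qquad\|\hat\beta(\hat d)-\beta-g\|_\infty\le\eta .
$$

**Remarks.**

1. KS assume $\varepsilon_n=\Omega(1/\sqrt{\log n})$. This implies the hypothesis of Theorem 4, and that of Theorem 3 for all large $n$. Any finite set of remaining $n$ is covered by enlarging the constant. Thus their two theorems are contained in ours.

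2. The proof applies to every graphical sequence nearest to $z$, including the modified minimizers that KS use to avoid disconnected outputs. It also gives the same expansion for $\hat\beta(z)$.

## 5. Conclusions and future work

Once the likelihood equations are examined at $\beta+g$, existence, consistency and normality no longer need separate error analyses. Lemma 2 also helps to explain the simulations of Fan, Zhang and Yan (2020), in which the estimates with and without de-noising are nearly identical.

The argument uses a common lower bound $m$ on all edge variances, and we have not optimized the dependence on it. It would be useful to have an equally short proof that gives sharp results for sparse graphs.

## 6. Proofs

### 6.1. Proof of Lemma 1

Let $\gamma+u$ minimize $\Phi_y$ over the cube $\|u\|_\infty\le1$. Moving one coordinate $u_i$ toward zero stays in the cube, so $u_i\,(F_i(\gamma+u)-y_i)\le0$. By the mean value theorem applied to each pair,

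$$
F_i(\gamma+u)-F_i(\gamma)=\sum_{j\ne i}w_{ij}(u_i+u_j),\qquad w_{ij}=w_{ji}\ge m .
$$

Consequently,

$$
\sum_{j\ne i}w_{ij}\,u_i(u_i+u_j)\le\delta|u_i|\qquad\text{for every } i. \tag{6.1}
$$

First sum (6.1) over $i$. Using Cauchy–Schwarz and $(n-2)/n\ge1/3$, we get

$$
\delta\|u\|_1\ge m\sum_{i<j}(u_i+u_j)^2=m\Bigl[(n-2)\|u\|_2^2+\Bigl(\sum_iu_i\Bigr)^2\Bigr]\ge\frac m3\|u\|_1^2 .
$$

Hence $\|u\|_1\le3\delta/m$.

Next take $i$ with $|u_i|=M:=\|u\|_\infty$. For every $j$ we have $u_i(u_i+u_j)\ge M(M-|u_j|)\ge0$. If $M>0$, then (6.1) gives

$$
\delta\ge m\sum_{j\ne i}(M-|u_j|)=m\,(nM-\|u\|_1)\ge mnM-3\delta .
$$

In all cases, $M\le4\delta/(mn)<1$. The minimizer is therefore interior to the cube, so the gradient vanishes there and $F(\gamma+u)=y$. ∎

### 6.2. Proof of Theorem 2

Among the graphs whose degree sequence is nearest to $z$, choose one with the fewest edges, and let $h$ be its degree sequence. Then $h\le z^+$. Indeed, if $h_i>z_i^+$, deleting an edge at $i$ would lower $|h_i-z_i|$ by one and raise one other term by at most one.

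Attach $z_i^+-h_i$ new leaves to each node $i$, and let $k$ be their total number. This shows that $(z^+,1,\dots,1)$, with $k$ ones appended, is graphical.

Run the Havel–Hakimi construction on this longer sequence. Break ties in favor of original nodes, and among original nodes as Algorithm 1 does. A new node has residual at most one, so it is selected only when no original node of positive residual is available. Hence the residuals of the original nodes, and the edges among them, evolve exactly as in Algorithm 1.

In the finished graph, node $i$ has degree $z_i^+$, so it has $z_i^+-\hat d_i\ge0$ new neighbors. Each new node has degree one, and therefore

$$
\sum_i(z_i^+-\hat d_i)\le k=\sum_i(z_i^+-h_i).
$$

Since $\|x-z\|_1=\|z\|_1-\sum_ix_i$ whenever $0\le x\le z^+$, it follows that $\|\hat d-z\|_1\le\|h-z\|_1$. ∎

### 6.3. Proof of Lemma 2

The likelihood equations give $z_i=\sum_{j\ne i}q_{ij}$ with $q_{ij}=q_{ji}\in(0,1)$. In particular, each integer $z_i$ is at least one. For a set $S$ of size $k\ge1$,

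$$
\sum_{i\in S}z_i=\sum_{i\in S}\sum_{j\in S\setminus\{i\}}q_{ij}+\sum_{j\notin S}\sum_{i\in S}q_{ij}<k(k-1)+\sum_{j\notin S}\min(k,z_j).
$$

Strictness comes from the first double sum when $k\ge2$, and from $q_{ij}<1=\min(1,z_j)$ when $k=1$. Both sides are integers, so (2.1) holds for $z$ and still holds after $z_1$ is lowered by one. One of these two sequences has even sum and is thus graphical. Theorem 2 now gives $\|\hat d-z\|_1\le1$. ∎

### 6.4. Proof of Proposition 1

Put $t_i=\sum_{j\ne i}v_{ij}g_j$. Taylor's formula with $|\sigma''|\le1$ gives

$$
F_i(\beta+g)=\mathbb Ed_i+\sum_{j\ne i}v_{ij}(g_i+g_j)+R_i=d_i+t_i+R_i,\qquad|R_i|\le2n\|g\|_\infty^2 . \tag{6.2}
$$

Let $X_{jk}$ be the indicator of the edge $jk$ minus $p_{jk}$. For $j<k$, these variables are independent and centered, and each ranges over an interval of length one. For constants $c_{jk}$ with $\sum c_{jk}^2\le s^2$, the inequality of Hoeffding (1963) gives

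$$
\mathbb P\Bigl(\Bigl|\sum_{j<k}c_{jk}X_{jk}\Bigr|>s\sqrt{2\log n}\Bigr)\le2n^{-4}.
$$

Both $g_i$ and $t_i$ are sums of this form. In $g_i$ there are $n-1$ nonzero coefficients, each at most $1/(m(n-1))$, so we may take $s^2=2/(m^2n)$. In $t_i$, the variable $X_{jk}$ enters only through $g_j$ and $g_k$. Its coefficient lies between $0$ and $1/(2m(n-1))\le1/(mn)$, so we may take $s^2=1/(2m^2)$.

Together with (3.1), a union bound shows that

$$
\|g\|_\infty\le\frac2m\sqrt{\frac{\log n}n},\qquad\|t\|_\infty\le\frac{\sqrt{\log n}}m,\qquad\|e\|_\infty\le\frac{6\log n}{\varepsilon}, \tag{6.3}
$$

except with probability at most $4n^{-3}+2n^{-2}\le4n^{-2}$.

Assume (6.3). By (6.2), every $y$ with $\|y-z\|_\infty\le1$ satisfies

$$
\|y-F(\beta+g)\|_\infty\le1+\frac{6\log n}\varepsilon+\frac{\sqrt{\log n}}m+\frac{8\log n}{m^2}\le\Bigl(\frac{10}{m^2}+\frac6\varepsilon\Bigr)\log n=\frac{mn}{4}\,\eta .
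$$

Also $\|g\|_\infty^2\le\eta<1$. Lemma 1 with $\gamma=\beta+g$ shows that, for every such $y$, the solution $\hat\beta(y)$ exists and lies within $\eta$ of $\beta+g$ in every coordinate.

Taking $y=z$, we find that $\hat\beta(z)$ exists. Lemma 2 then allows us to take $y=\hat d$. ∎

### 6.5. Proofs of Theorems 3 and 4

*Consistency.* If $\varepsilon\ge\sqrt{(\log n)/n}$, then

$$
\eta\le\Bigl(\frac{40}{m^3}+\frac{24}m\Bigr)\sqrt{\frac{\log n}n},
$$

which is less than one for $n\ge n_0(L)$. For these $n$, Proposition 1 and the triangle inequality prove Theorem 3 with $C(L)=\max\{n_0^2,\ 40/m^3+26/m\}$. For $n<n_0$, the asserted lower bound on the probability is negative, so there is nothing to prove.

*Normality.* The hypothesis of Theorem 4 gives $\sqrt n\,\eta\to0$. By Proposition 1,

$$
\sqrt{v_{ii}}\,\bigl(\hat\beta_i(\hat d)-\beta_i\bigr)=\frac{d_i-\mathbb Ed_i}{\sqrt{v_{ii}}}+o_P(1).
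$$

For $i\le r$, put $Y_i=\sum_{j>r}X_{ij}$. Then $|d_i-\mathbb Ed_i-Y_i|\le r$ and $|v_{ii}-\operatorname{Var}Y_i|\le r$, while $v_{ii}\ge m(n-1)\to\infty$. Each $Y_i$ is a sum of independent centered variables bounded by one, with diverging variance. Lindeberg's theorem gives $Y_i/\sqrt{v_{ii}}\xrightarrow{d}N(0,1)$. Finally, $Y_1,\dots,Y_r$ involve disjoint sets of edges, so they are independent and the joint limit is $N(0,I_r)$. ∎

This completes the proof of the main result.

### 6.6. Proof of Theorem 1

Let $\Psi(b)=\sum_{i<j}(b_i+b_j)^+-\sum_id_ib_i$, so that $\Psi\le\Phi_d$. For disjoint sets $S,T$ of sizes $k,l$,

$$
\Psi(\mathbf 1_S-\mathbf 1_T)=k(n-1-l)-\sum_{i\in S}d_i+\sum_{i\in T}d_i .
$$

This integer is smallest when $S$ carries the largest degrees and $T$ the smallest. Thus (2.2) says exactly that $\Psi(s)\ge1$ for all nonzero $s\in\{-1,0,1\}^n$.

If $\hat\beta(d)$ exists, write $d_i=\sum_{j\ne i}q_{ij}$ with symmetric $q_{ij}\in(0,1)$. Then

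$$
\Psi(s)=\sum_{i<j}\bigl[(s_i+s_j)^+-q_{ij}(s_i+s_j)\bigr]>0\qquad(s\ne0),
$$

because some $s_i+s_j$ is nonzero. This proves (2.2).

Conversely, assume (2.2). Write $b=\int_0^{\|b\|_\infty}s(x)\,dx$, where $s_i(x)=\operatorname{sign}(b_i)\mathbf 1\{|b_i|>x\}$. The map $b_i\mapsto s_i(x)$ is odd and nondecreasing. Hence $s_i(x)+s_j(x)$ is nonnegative when $b_i+b_j\ge0$, and nonpositive when $b_i+b_j\le0$. Therefore

$$
\Phi_d(b)\ge\Psi(b)=\int_0^{\|b\|_\infty}\Psi(s(x))\,dx\ge\|b\|_\infty ,
$$

and $\Phi_d$ attains its minimum.

For the last assertion, a graph cannot have both a node of degree $0$ and a node of degree $n-1$, so $\bar d_i=\bar d_{i+1}$ for some $i$. In the family with weights $\exp\sum_jb_j\bar d_j(H)$, lower $b_i$ by one and raise $b_{i+1}$ by one. The observed graph keeps its weight, and no graph $H$ gains weight. At least one graph loses weight: a star on all $n$ nodes if $i=1$, and a clique on $i$ nodes with the other nodes isolated if $i\ge2$. The likelihood thus strictly increases from every starting point, and it has no maximizer. ∎
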